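# Online Rent/Buy with Heterogeneous Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented algorithms for rent/buy with constrained resources assume that every resource bills by either its average or its peak usage. We ask what can be guaranteed when contracts lie between these extremes. If every resource charges for both average and peak, or every resource charges for the mean of its top few loads, the optimal deterministic competitive ratio for indivisible demand is exactly 5. For these contracts we also determine the entire consistency–robustness frontier. If a bill may be any decreasingly weighted sum of the sorted loads, no constant ratio is possible. With $m$ resources, $T$ time slots and $\nu=\min\{m,\log T\}$, the optimal ratio is $\Theta(\log\nu)$ for indivisible demand and $\Theta(\log\log\nu)$ for divisible demand. Neither order improves with a perfect look-ahead window of length $T/\log T$.

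## 1. Introduction

An operator who buys bandwidth or power from several providers must split each demand among them before seeing the rest of the billing period. Adler et al. (2011) modeled this with capacity-constrained resources that bill by average usage (AVG) or by maximum usage (MAX). Maghakian et al. (2023) equipped that model with two predictors, one for the optimal break-even point and one for upcoming demand. Their algorithms are robust because they can fall back on a 2-competitive rule.

Many contracts are neither AVG nor MAX. An electricity bill commonly has both a usage charge and a peak charge, and the peak may be measured as the mean of several of the highest readings. For a single unit of demand, choosing among such contracts is multislope ski rental, whose optimal deterministic ratio is 4 (Meng, 2026). With limited capacities, different units of demand compete for the good contracts. Does a constant-competitive fallback still exist, and how much can predictions help?

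**Our Contributions.** Table 1 answers the first question. Constant ratios survive for two natural families of tariffs, each containing AVG and MAX. They fail once a contract may combine a usage charge with a top-$k$ charge. For the two families we find the optimal use of a parameter predictor (Theorems 4.1 and 4.2). For general tariffs we give matching upper and lower bounds that hold even with a long, perfect input prediction (Theorems 5.1 and 5.2).

| Tariffs | Indivisible demand | Divisible demand |
|---|---|---|
| AVG and MAX (known) | $2$ | $e/(e-1)$ |
| Multislope, unit demand (known) | $4$ | $e$ |
| All two-part, or all top-$k$ | **exactly 5** | at most $1+e$ |
| Arbitrary ordered tariffs | $\boldsymbol{\Theta(\log\nu)}$ | $\boldsymbol{\Theta(\log\log\nu)}$ |

*Table 1. Optimal deterministic competitive ratios. With many resources, the last row reads $\Theta(\log\log T)$ and $\Theta(\log\log\log T)$.*

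## 2. Background

An algorithm is *$\rho$-competitive* if it always pays at most $\rho\cdot\mathrm{OPT}$, where OPT is the offline optimum. An algorithm with a prediction is *$c$-consistent* if it pays at most $c\cdot\mathrm{OPT}$ when the prediction is correct. It is *$\rho$-robust* if it is $\rho$-competitive for every prediction. Algorithms are deterministic unless stated otherwise, and $\log$ is to base 2.

We use the terminology of Maghakian et al. (2023). A *parameter predictor* describes the offline optimum before the period starts. An *input predictor* forecasts the next $w$ demands in every slot.

## 3. Rent/Buy with Ordered Tariffs

There are $m$ resources with integer capacities $D_j$ and total capacity $D$. In each slot $t=1,\dots,T$, where $T\ge2$ is known, an integer demand $d(t)\le D$ is revealed. The algorithm chooses loads $x_j(t)\in[0,D_j]$ that sum to $d(t)$. Loads are integers in the *indivisible* model and reals in the *divisible* model. None of our ratios depends on $D$, so the unit of demand can be arbitrarily fine.

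An *ordered tariff* has weights $c_{j,1}\ge\dots\ge c_{j,T}\ge0$ with $c_{j,1}>0$. It multiplies the $k$-th largest load by $c_{j,k}$. Writing $\varphi_j(n)=\sum_{k\le n}c_{j,k}$, the bill of resource $j$ is
$$C_j(x_j)=\int_0^{D_j}\varphi_j\big(\#\{t:x_j(t)>h\}\big)\,dh .$$
The objective is $\sum_jC_j(x_j)$. We distinguish three families.

- A *two-part* tariff charges for the peak and for total usage: $\varphi(n)=p+rn$ for $n\ge1$.
- A *top-$k$* tariff charges for the mean of the $k$ largest loads: $\varphi(n)=p\min\{n/k,1\}$. The value of $k$ may vary by resource. MAX is $k=1$ and AVG is $k=T$.
- A *blended* tariff is a top-$k$ charge plus an AVG charge.

Each $C_j$ is convex and positively homogeneous. Hence the expected loads of a randomized algorithm form a deterministic divisible algorithm that costs no more. This is how known randomized ratios enter Table 1.

### 3.1. Layer Structure of the Offline Optimum

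View resource $j$ as $D_j$ unit *lanes*, each with cost function $\varphi_j$. If lane $\ell$ is used $n_\ell$ times, the total bill is at most $\sum_\ell\varphi_\ell(n_\ell)$. Equality holds when each resource fills its lanes from the bottom. *Layer* $h$ of the demand is present in the slots with $d(t)\ge h$.

**Proposition 3.1.** *In both models, some offline optimum assigns each layer to its own lane for the whole period.*

The single break-even point of the AVG/MAX model thus becomes an assignment. All proofs are in Appendix A.

### 3.2. Following the Offline Optimum Fails

The 2-competitive algorithm of Adler et al. (2011) imitates the optimum for the demand seen so far. Consider unit demand and $m\ge2$ two-part tariffs with $p_j=1+j/m$ and $r_j=(3m)^{-j}$. After $(3m)^{j-1}$ slots, resource $j$ is the unique optimum. Over $(3m)^{m-1}$ slots the imitator therefore pays all $m$ peak charges, while $\mathrm{OPT}<3$.

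## 4. Two-Part and Top-$k$ Tariffs with Predictions

In this section either all tariffs are two-part or all are top-$k$.

### 4.1. Parameter Predictions

Every lane now satisfies $\varphi_\ell(n)=\min\{s_\ell n,\ p_\ell+r_\ell n\}$ with $r_\ell\le s_\ell$. It costs $s_\ell$ per use while *closed*, and $r_\ell$ per use once *opened* for the fee $p_\ell$. For two-part tariffs take $s_\ell=\max_j\varphi_j(1)$. For top-$k$ tariffs take $r_\ell=0$ and $s_\ell=p_\ell/k_\ell$.

For a set $A$ of open lanes, let the *rent* $R_t(A)$ be the sum of the $d(t)$ lowest rates. Then
$$\mathrm{OPT}=\min_A\Big(\sum_{\ell\in A}p_\ell+\sum_tR_t(A)\Big).\tag{1}$$
A parameter prediction is a set $\hat A$, and it is correct if it attains this minimum. For AVG and MAX resources, it specifies the MAX lanes below the break-even point.

### 4.2. Robust Decision Making by Bidding

Our algorithm separates how much to spend from which lanes to open. The *merit order* lists lanes by increasing $r_\ell$ for two-part tariffs, and by decreasing $s_\ell$ for top-$k$ tariffs.

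Given a multiset $B$ of nonnegative *bids*, a set of lanes is *affordable* if its lanes can be matched to distinct bids that are at least their fees. Define $G(B)$ by scanning the lanes in merit order and keeping each one that leaves the kept set affordable.

A *budget* is a nonincreasing vector $a$ of length $D$ whose entries are fees or zeros. We treat it as a multiset of bids and write $R_t(a)=R_t(G(a))$. Let $\hat a$ be the budget that lists the fees of $\hat A$. For a trust parameter $\lambda\in(0,1/2]$, put
$$\Psi(a)=\sum_{i:\,a_i\ne\hat a_i}a_i+\lambda\sum_{i:\,a_i=\hat a_i}a_i,\qquad F_t(a)=\Psi(a)+\sum_{\tau\le t}R_\tau(a).$$
Let $\lceil x\rceil_i$ round $x$ up to the grid $\{\hat a_i\lambda^z:z\in\mathbb Z\}\cup\{0\}$, with 1 in place of $\hat a_i$ when $\hat a_i=0$.

> **Algorithm 1** RoBid (Robustified Bidding)
>
> Start with $B$ consisting of $D$ zero bids. In each slot $t$:
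> 1. Let $a(t)$ be the coordinatewise least minimizer of $F_t$.
> 2. For each $i$ for which $\lceil a_i(t)\rceil_i$ has a new positive value, add that value to $B$.
> 3. Open $G(B)$ and use the $d(t)$ lanes with the lowest rates.

**Theorem 4.1.** *RoBid is $\big(\lambda+\frac1{1-\lambda}\big)$-consistent and $\big(1+\frac1{\lambda(1-\lambda)}\big)$-robust. In particular, $\lambda=1/2$ and $\hat A=\emptyset$ give a 5-competitive algorithm without predictions. In the divisible model, a variant is $(1+e)$-competitive.*

**Theorem 4.2.** *In the indivisible model, for either family of tariffs, no algorithm has robustness below 5. For every $\lambda\in(0,1/2]$, every $\big(1+\frac1{\lambda(1-\lambda)}\big)$-robust algorithm has consistency at least $\lambda+\frac1{1-\lambda}$.*

So a correct prediction halves the ratio from 5 to $5/2$ at no cost in robustness, and every further gain has a price.

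## 5. Arbitrary Ordered Tariffs

Let $N=\min\{m,\lceil\log T\rceil^2\}$ and $L=\lceil\log N\rceil+1$.

**Theorem 5.1.** *For arbitrary ordered tariffs, there is a $24(3L+1)$-competitive indivisible algorithm and a $288\ln(12(L^2+1))$-competitive divisible algorithm. These ratios are $O(\log\nu)$ and $O(\log\log\nu)$.*

**Theorem 5.2.** *For large $\nu$, there are instances with at most $m$ unit-capacity blended resources that force ratio $\Omega(\log\nu)$ in the indivisible model and $\Omega(\log\log\nu)$ in the divisible model. This holds even with perfect input predictions of any length $w\le T/\log T$.*

By averaging, the second lower bound also applies to randomized algorithms in either model. Both bounds limit the robustness attainable with any parameter predictor, since an adversary can hold that prediction fixed.

### 5.1. Tariffs as Intervals

Both theorems go through the following *interval multicover* problem. Each *type* consists of an interval of integers, a *class* $i\in\mathbb Z$ and a limited supply of copies priced at $2^i$. Requests $(q,g,\omega)$ arrive online. After each request the algorithm may buy copies. It then pays the penalty $\omega\,(g-\mathrm{cov}(q))_+$, where $\mathrm{cov}(q)$ counts its copies that contain $q$. In the divisible version, it may buy fractions of copies.

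**Lemma 5.3.** *Suppose an algorithm for interval multicover with at most $N$ types per class pays at most $\alpha$ times the cost of every fixed integral purchase. Then ordered tariffs admit a $6\alpha$-competitive algorithm in the same model.*

Here the point $q$ stands for the rate $2^q$. An interval is a range of rates that a lane can reach for about the same fee.

### 5.2. Covering with a Window of Prices

Limited supplies prevent us from discarding dominated intervals, and large targets $g$ can make arbitrarily many price classes relevant. Nevertheless, only $L$ consecutive classes matter at any moment.

> **Algorithm 2** Window Covering (indivisible)
>
> Each class keeps its own deposits of money on the points. On request $(q,g,\omega)$, for $h=1,\dots,g$, run the following until $\mathrm{cov}(q)\ge h$ or time $\omega$ has elapsed:
> 1. Let $\theta$ be the lowest class with an unbought copy containing $q$. If there is none, let the time run out.
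> 2. Deposit money at $q$ at unit rate in each class $\theta,\dots,\theta+L-1$.
> 3. When the class-$i$ money inside an unbought class-$i$ copy $I$ reaches $2^i$, erase that money. Among the unbought class-$i$ copies meeting $I$, buy $I$, one reaching furthest left, and one reaching furthest right.

The divisible algorithm (Appendix A.6) applies multiplicative updates within the same window.

## 6. Related Work

Adler et al. (2011) obtained the ratios 2 and $e/(e-1)$ for AVG and MAX resources. For non-additive multislope ski rental, the deterministic upper bound of 4 (Bejerano et al., 2000; Damaschke, 2003) was recently matched by Meng (2026). The randomized ratio is $e$ (Lotker et al., 2008; Azar et al., 2017). These lower bounds use widely separated rates, as ours do. Kesselheim et al. (2023) obtain polylogarithmic ratios for more general allocation problems under symmetric norms.

RoBid combines the discount used by Maghakian et al. (2023) with online bidding (Chrobak et al., 2008) on a grid aligned to the prediction (Angelopoulos et al., 2020). Its analysis uses the monotonicity argument of Topkis (1978) and the be-the-leader inequality (Kalai & Vempala, 2005). The new step is that rent is submodular in the sorted budget, which lets competing layers bid independently.

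For interval cover on $n$ points with unit targets and no penalties, the ratios are $\Theta(\log n)$ deterministically and $\Theta(\log\log n)$ fractionally (Meyerson, 2005; Naor et al., 2019). We reuse their hard instances, and we extend their upper bounds to arbitrary targets, supplies and penalties. Turning rounded costs into intervals resembles the scheduling reduction of Bansal & Pruhs (2014). Our multiplicative update follows online sparse covering (Gupta & Nagarajan, 2014), whose general bound gives $O(\log m)$ on our covering instances.

## 7. Conclusion

Capacity constraints and mixed tariffs each permit a constant competitive ratio, but together they do not. We determined the growth rate in general, and the exact value of a parameter predictor for two families in which the ratio stays bounded. We have not determined the exact divisible constant for those families, or whether randomization achieves $O(\log\log\nu)$ for indivisible demand.

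## A. Proofs

### A.1. Proof of Proposition 3.1

Let $n_h=\#\{t:d(t)\ge h\}$. By continuity, it suffices to consider schedules whose loads are multiples of $1/Z$ for some integer $Z$. Cut every lane and every layer into $Z$ parts, and fill each resource from the bottom.

Slot $t$ uses $Zd(t)$ sublanes. The vector of sublane usage counts is therefore majorized by the vector that repeats each $n_h$ exactly $Z$ times, so it is the image of that vector under a doubly stochastic matrix. Apply concavity of the linearly interpolated $\varphi_\ell$ and merge the parts. This shows that the bill is at least $\sum_{\ell,h}P_{\ell h}\varphi_\ell(n_h)$ for some doubly stochastic $D\times D$ matrix $P$. By Birkhoff's theorem, some assignment of layers to lanes costs no more. ∎

### A.2. Proof of Theorem 4.1

**Lanes stay open.** The affordable sets form a transversal matroid. By König's theorem, its rank function is
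$$\mathrm{rk}(E,B)=\min_{\theta\in[0,\infty]}\Big(\#\{b\in B:b\ge\theta\}+\#\{\ell\in E:p_\ell<\theta\}\Big).\tag{2}$$
The greedy set satisfies $|G(B)\cap E|=\mathrm{rk}(E,B)$ for every prefix $E$ of the merit order. A lane $\ell$ with predecessor set $E$ is kept exactly when every minimizer in (2) exceeds $p_\ell$. A new bid adds a nonincreasing function of $\theta$, which preserves this property. Hence $G(B)$ only grows.

A lane that is eventually opened and used $n$ times costs at most $p_\ell+r_\ell n$. Any other lane costs at most $s_\ell n$. So the bill is at most the sum of all bids plus the sum of all rents.

**Rent is submodular.** In both families, $E_u=\{\ell:r_\ell\le u<s_\ell\}$ is a prefix of the merit order. Counting the lanes with rate at most $u$ gives
$$R_t(A)=\int_0^\infty\big(d(t)-\#\{\ell:s_\ell\le u\}-|A\cap E_u|\big)_+\,du .\tag{3}$$
For $A=G(a)$, the last count is $\mathrm{rk}(E_u,a)$. Thus $R_t(a)$ is nonincreasing in $a$.

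Budgets form a lattice under coordinatewise minimum $\wedge$ and maximum $\vee$. Since they are sorted, the number of entries of $a\wedge a'$ that are at least $\theta$ is the smaller of the corresponding numbers for $a$ and $a'$. By (2),
$$\mathrm{rk}(E,a\wedge a')=\min\{\mathrm{rk}(E,a),\mathrm{rk}(E,a')\},$$
while $\mathrm{rk}(E,a\vee a')$ is at least the maximum. So the integrand of (3) is submodular in $a$. As $\Psi$ is separable, $F_t$ is submodular and has a least minimizer.

**Budgets increase.** Let $a=a(t-1)$ and $a'=a(t)$. We have $F_t(a\vee a')\ge F_t(a')$ and $R_t(a\vee a')\le R_t(a')$, so $F_{t-1}(a\vee a')\ge F_{t-1}(a')$. Submodularity gives $F_{t-1}(a\wedge a')\le F_{t-1}(a)$. Since $a$ is the least minimizer, $a\le a'$.

**Total cost.** In slot $t$, the multiset $B$ contains distinct bids dominating the entries of $a(t)$. The rent is therefore at most $R_t(a(t))\le\min F_t-\min F_{t-1}$. The bids of each coordinate are distinct points of a geometric grid. Summing,
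$$\mathrm{ALG}\le\min F_T+\frac1{1-\lambda}\sum_i\lceil a_i(T)\rceil_i.\tag{4}$$

If $a$ lists the fees of a set $A$, then $R_t(a)\le R_t(A)$ by (3). Conversely, the fees of $G(a)$ sum to at most $\|a\|_1$. Hence $\mathrm{OPT}=\min_a\big(\|a\|_1+\sum_tR_t(a)\big)\ge\min F_T$, and a correct prediction makes $\hat a$ attain this minimum.

For robustness, note that $\sum_i\lceil a_i\rceil_i\le\Psi(a)/\lambda$ for every $a$, because discounted entries already lie on their grids. Also $\Psi(a(T))\le\mathrm{OPT}$. Substituting in (4) gives the bound.

For consistency, $\hat a$ both minimizes the undiscounted cost and receives the largest possible discount. It therefore minimizes $F_T$, so $a(T)\le\hat a$. Now (4) gives
$$\mathrm{ALG}\le\Big(\lambda+\frac1{1-\lambda}\Big)\|\hat a\|_1+\sum_tR_t(\hat a)\le\Big(\lambda+\frac1{1-\lambda}\Big)\mathrm{OPT}.$$

For the divisible variant, take $\hat a=0$ and the grid $\{e^{z+U}\}$ with $U$ uniform on $[0,1]$. The budgets do not depend on $U$, and rounding multiplies each entry by $e-1$ in expectation. The expected sum of bids is thus at most $e\|a(T)\|_1\le e\cdot\mathrm{OPT}$. Averaging the loads over $U$ finishes the proof. ∎

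### A.3. Proof of Theorem 4.2

Consider a $\rho$-robust algorithm, where we may assume $\rho\ge2$. Fix $\eta\in(0,1)$ and $n$, and let $1/\delta$ be a large integer. Terms $o(1)$ vanish as $\delta\to0$, uniformly in $T$.

**The instance.** For $q=1,\dots,n$, create two unit resources. The *spot* lane $q$ is an AVG resource costing $\varepsilon_q$ per use. The *contract* lane $q$ has fee $p_q=(1+\eta)^{q-1}$. A *level-$q$ slot* has demand $d_q$.

- *Two-part.* Put $\varepsilon_q=\delta^q$, $d_q=n-q+1$ and $k_q=1$. Contract lane $q$ has rate $\delta^{q+1}$. At level $q$, call the spot lanes $j>q$ *cheap*.
- *Top-$k$.* Put $\varepsilon_q=\delta^{2(n-q)+2}$, $d_q=2q-1$ and $k_q=\delta/\varepsilon_q$. Contract lane $q$ has a top-$k_q$ tariff. At level $q$, call both lanes of each index $j<q$ *cheap*.

In both cases, the following hold at level $q$.

1. There are $d_q-1$ cheap lanes.
2. A cheap lane, or an open contract lane $j\ge q$, costs $o(1)\varepsilon_q$ per use.
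3. Every lane that is neither cheap nor a contract lane $j\ge q$ has an AVG charge of at least $\varepsilon_q$ per use.
4. A contract lane $j\ge q$ has closed rate at least $\varepsilon_q$, and $k_j\varepsilon_q\le\delta$.

The prediction consists of contract lane $n$ and all lanes with fee zero.

**The adversary.** Call contract lane $j$ *paid* once it has been used $k_j$ times. Its bill then includes $p_j$ in addition to any AVG charge. Let $x$ be the largest paid index, initially 0. While $x<n$, issue a slot of level $x+1$. Let $P$ be the sum of $\varepsilon_q$ over the slots issued.

In a level-$q$ slot, the algorithm either incurs AVG charges of at least $\varepsilon_q$ or uses an unpaid contract lane $j\ge q$. By property 4, slots of the second kind contribute at most $n\delta$ to $P$. If all demand ceases after a slot of level $q$, then
$$\mathrm{ALG}\ge\sum_{j\text{ paid}}p_j+P-n\delta,\qquad \mathrm{OPT}\le\min\{P,p_q\}+o(1)P.\tag{5}$$
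The offline bound uses the cheap lanes together with either the current spot lane or contract lane $q$. Robustness and (5) bound $P$ by a constant independent of $T$ and of small $\delta$. For large enough $T$, the process therefore reaches $x=n$ with as many slots to spare as we need.

Let $b_1<\dots<b_I=p_n$ be the fees at the successive values of $x$, and put $b_0=1/(1+\eta)$. Let $S_i=b_1+\dots+b_i$, and let $P_i$ be the value of $P$ when $b_i$ is reached. Applying robustness to (5) at that moment gives
$$S_i\le(\rho-1)\min\{P_i,(1+\eta)b_{i-1}\}+o(1).\tag{6}$$
So for small $\delta$ we have $S_i\le\gamma b_{i-1}$, where $\gamma=(\rho-1)(1+2\eta)$. In particular $p_n\le\gamma^I$, so $I\to\infty$ with $n$. The numbers $\tau_i=b_i/S_i>0$ satisfy $\tau_1=1$ and
$$\tau_i=1-\frac{S_{i-1}}{S_i}\le1-\frac1{\gamma\tau_{i-1}}.$$

**Robustness.** If $\rho<5$, choose $\eta$ so that $\gamma<4$. Each step then lowers $\tau_i$ by at least $2/\sqrt\gamma-1>0$, which is impossible for large $n$.

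**Consistency.** Let $\rho=1+1/(\lambda(1-\lambda))$. The map $\tau\mapsto1-1/(\gamma\tau)$ is increasing, and its iterates from 1 converge to the larger root of $\tau(1-\tau)=1/\gamma$. This root tends to $1-\lambda$ as $\eta\to0$.

After $x=n$, append $\lceil(p_n+1)/\varepsilon_n\rceil$ slots of level $n$. The predicted set then costs $p_n+o(1)$ in (1). Any set without contract lane $n$ costs at least $p_n+1$. So does any set containing it and another lane of positive fee, since all positive fees are at least 1 for large $T$. Hence the prediction is correct. By (5) and (6),
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\frac{S_I+P_I}{p_n}-o(1)\ge\frac{\rho}{\rho-1}\cdot\frac1{\tau_I}-o(1).$$
Letting $\delta\to0$, then $n\to\infty$, then $\eta\to0$ gives the lower bound $\frac{1+\lambda(1-\lambda)}{1-\lambda}=\lambda+\frac1{1-\lambda}$. ∎

### A.4. Proof of Lemma 5.3

For $q\in\mathbb Z$, let $\pi_j(q)$ be the sum of the weights $c_{j,k}$ that exceed $2^q$. This function is nonincreasing, and
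$$\varphi_j(n)\le\pi_j(q)+2^qn.\tag{7}$$
Create a class-$i$ type with supply $D_j$ for each nonempty interval
$$I_{j,i}=\{q:\ 2^{i-1}<\pi_j(q)\le\min\{2^i,2^qT\}\}.$$
There are finitely many, and those of one resource are disjoint. Every $q\in I_{j,i}$ satisfies $i-1-\log T<q<i$, so it is one of $\lceil\log T\rceil$ integers. After merging identical types, each class has at most $N$ types.

Let $\mathrm{free}(q)$ be the total capacity of resources with $\pi_j(q)=0$. Slot $t$ generates the request $\big(q,(d(t)-\mathrm{free}(q))_+,2^q\big)$ for every $q$. Requests at points outside all intervals involve no decision and have the same finite total cost for every solution.

**From covering to scheduling.** View resource $j$ as a continuum of lanes $(0,D_j]$. Each starts with rate $2^q$, for the least $q$ with $\pi_j(q)=0$. Buying an amount $x$ of type $(j,i)$ offers the rate $2^{\min I_{j,i}}$ to the lanes $(0,x]$. Each lane keeps its lowest offer. We serve each demand on the lanes of lowest rate, which can be done integrally if the purchases are integral.

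By (7), each lane costs at most its purchases plus its rents. The lanes of rate at most $2^q$ have measure at least $\mathrm{free}(q)+\mathrm{cov}(q)$. Since $2^{q'}=\sum_{q<q'}2^q$, the rent of a slot is at most its penalties. So the bill is at most the covering cost.

**From scheduling to covering.** Take the optimum of Proposition 3.1. For a lane $\ell$ of resource $j$ that is used $n\ge1$ times, put $q_\ell=\lceil\log(\varphi_j(n)/n)\rceil$. Since $c_{j,n}\le2^{q_\ell}$, we have $\pi_j(q_\ell)\le\varphi_j(n)\le2^{q_\ell}T$.

Buy one copy of each $I_{j,i}$ that meets $[q_\ell,\infty)$. These classes satisfy $2^{i-1}<\varphi_j(n)$, so the total price is at most $4\varphi_j(n)$. The lane now contributes 1 to $\mathrm{free}(q)+\mathrm{cov}(q)$ for every $q\ge q_\ell$. The penalties attributable to it are at most $n2^{q_\ell}\le2\varphi_j(n)$. Summing over lanes gives a fixed integral purchase of total cost at most $6\cdot\mathrm{OPT}$. ∎

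### A.5. Proof of Theorem 5.1: Indivisible Demand

Fix an integral purchase $x^*$, with price $p(x^*)$ and total cost $C^*$ including penalties.

**Lemma A.1.** *There is an integral purchase $x^+$ with $p(x^+)\le2p(x^*)$ such that, for every point $q$ and class $\theta$, at least one of the following holds:*

*(a) $x^+$ exhausts every class-$\theta$ type containing $q$;*

*(b) the classes $\theta,\dots,\theta+L-1$ of $x^+$ cover $q$ at least as often as the classes $\ge\theta$ of $x^*$.*

*Proof.* Start from $x^*$. For each of its copies, of class $i$, add one copy of every type of class at most $i-L$, as far as supplies allow. This costs at most $N2^{i-L+1}\le2^i$ per original copy. If (a) fails, some class-$\theta$ type containing $q$ has received an extra copy for every copy of $x^*$ of class at least $\theta+L$. This gives (b). ∎

Let $\tau$ be the total clock time of Algorithm 2. Its penalties are at most $\tau$. Its purchases cost at most three times the erased money, hence at most $3L\tau$.

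Call the time spent on $(q,h)$ *good* if $x^*$ covers $q$ at least $h$ times. The remaining time is at most the penalty of $x^*$. We show that the good time is at most $2p(x^+)$.

For each class $i$, we maintain a set $O_i$ of unbought class-$i$ copies. The invariant is that $O_i$ and the algorithm's class-$i$ copies together cover every point at least as often as class $i$ of $x^+$. Initially, $O_i$ is class $i$ of $x^+$.

When a copy $I$ triggers a purchase, remove from $O_i$ any members just bought. If there are none, remove one member meeting $I$, if one exists. The bought copies jointly contain that member, so the invariant is preserved.

During good time, the algorithm covers $q$ less often than $x^*$. Hence $\theta$ exists, and all lower classes are exhausted at $q$. We claim that in some class $i$ of the window, the algorithm covers $q$ less often than $x^+$. In case (a) of Lemma A.1, take $i=\theta$. In case (b), use the fact that the algorithm's classes $\ge\theta$ cover $q$ less often than those of $x^*$. By the invariant, some member of $O_i$ contains $q$.

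Let $W$ be the sum over $i$ of the class-$i$ money in the union of $O_i$. Between purchases, $W$ is nondecreasing, and it grows at rate at least 1 during good time. No unbought class-$i$ copy ever holds more than $2^i$ of its class's money.

A purchase affects $W$ only if $I$ meets a member of $O_i$, in which case some number $k\ge1$ of members are removed. The drop in $W$ is then at most $2^i+k2^i\le2k2^i$. At the end, $W\le\sum_i2^i|O_i|$. So the good time is at most $2p(x^+)$.

It follows that $\tau\le4C^*$, and the algorithm pays at most $4(3L+1)C^*$. Lemma 5.3 completes the proof. ∎

### A.6. Proof of Theorem 5.1: Divisible Demand

**Chains.** In each class, choose a point with at most half of the types wholly on either side. Split every type containing it into a piece ending at that point and a piece to its right. The left pieces are nested, and so are the right pieces. Call these two families *chains*, and recurse on both sides. The recursion has at most $L$ levels, so each point meets at most $L$ chains per class.

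Let $p_c$ be the price in chain $c$, and let $u_c(q)$ be the total supply of its pieces containing $q$. An amount $x_c$, allocated from the longest piece to the shortest, covers $q$ to the extent $\min\{x_c,u_c(q)\}$. We buy each type in the larger of the amounts allocated to its two pieces. This gives at least that coverage, at price at most $\sum_cp_cx_c$.

Let $y_c$ be the number of copies in $x^+$ that have a piece in $c$.

**The algorithm.** On request $(q,g,\omega)$, create a penalty variable $x_z=0$ with price $p_z=\omega$. For the analysis, let $y_z$ be the shortfall of $x^*$ on this request. Then
$$Y:=\sum_cp_cy_c\le4C^*,$$
where the sum includes all penalty variables.

Call a chain *live* if $x_c<u_c(q)$, and let $\theta$ be the lowest class of a live chain. Let $S$ consist of $z$ and the live chains of class below $\theta+L$. Put
$$f=L^2+1\ge|S|,\qquad R=g-\sum_{\text{chains }c\notin S}\min\{x_c,u_c(q)\}.$$
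While $\sum_{c\in S}x_c<R$, increase every $x_c$ with $c\in S$ according to
$$p_c\dot x_c=x_c/R+1/f.$$
If a live chain exists, also spend at unit rate on one fixed live chain $c_0$ of class $\theta$. Recompute $\theta$, $S$, $R$ and $c_0$ whenever a chain ceases to be live.

The process terminates because $x_z$ grows at rate at least $1/(f\omega)$. The algorithm's total cost is at most $X=\sum_cp_cx_c$, and $\dot X\le3$.

**Analysis.** Let
$$\Phi=\sum_{c:\,y_c>0}p_cy_c\ln(1+fx_c/y_c),\qquad\text{so that}\qquad\dot\Phi=\sum_{c:\,y_c>0}\frac{y_c\,p_c\dot x_c}{x_c+y_c/f}.$$
In case (a) of Lemma A.1, we have $y_{c_0}\ge u_{c_0}(q)>x_{c_0}$. The extra spending on $c_0$ then gives $\dot\Phi\ge1/2$.

In case (b), or if no chain is live, the coverage of $q$ by $x^*$ is at most
$$\sum_{c\text{ not live}}u_c(q)+\sum_{c\in S\setminus\{z\}}y_c.$$
This coverage is at least $g-y_z$, so $\sum_{c\in S}y_c\ge R$. For $y_c>0$, considering $y_c\le R$ and $y_c>R$ separately shows that
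$$\frac{y_c}R\cdot\frac{x_c+R/f}{x_c+y_c/f}\ge\min\{y_c/R,1\}.$$
Summing over $S$ gives $\dot\Phi\ge1$.

Therefore $X\le6\Phi$, and in particular $X=0$ if $Y=0$. Otherwise, Jensen's inequality gives
$$\frac XY\le6\ln\Big(1+f\frac XY\Big)\le6\ln(12f)+\frac X{2Y}.$$
Hence $X\le48\ln(12f)\,C^*$, and Lemma 5.3 completes the proof. ∎

### A.7. Proof of Theorem 5.2

Take a complete tree of height $H$ and arity at least 4, with leaves $1,\dots,n$ in order. Identify each node with its interval of leaves, and give a node $I$ of height $h$ the price $p_I=2^h$. There are at most $2n$ nodes, and their total price is at most $2n$. In *tree covering*, distinct leaves are requested online and must be covered by bought nodes.

**Embedding.** Let $M=8n$. For each node $I=[a,b]$, create a unit resource with the blended tariff
$$\varphi_I(u)=p_I\big(\min\{u/M^{2a-1},1\}+u/M^{2b+1}\big).$$
A request for leaf $q$ becomes a block of $M^{2q}$ slots with demand $1+\#\{I:a_I>q\}$, followed by $w$ idle slots. During a block, the look-ahead reveals nothing about later requests. If $n\le\sqrt\nu$ and $\nu$ is large, then $2n\le m$ and $n(M^{2n}+w)\le T$, so the instance fits.

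Given a cover $\mathcal C$ of the requests, serve block $q$ with the resources having $a_I>q$ and one member of $\mathcal C$ containing $q$. A resource outside $\mathcal C$ is used at most $2M^{2a-2}$ times, and every resource is used at most $2M^{2b}$ times. Hence
$$\mathrm{OPT}\le p(\mathcal C)+\frac4M\sum_Ip_I\le2p(\mathcal C).$$

Conversely, let $y_I$ be an online algorithm's mean load on $I$ during block $q$. Then $\sum_{I:a_I\le q}y_I\ge1$. If $q\in I$, the top-$k$ charge of $I$ is at least $p_Iy_I$. If $b_I<q$, its AVG charge within this block is at least $My_I$. We obtain an online cover that costs no more than the bill:

- *Divisible model.* Raise the amount of each $I\ni q$ to at least $y_I$, and buy a further $\sum_{I:b_I<q}y_I$ of the leaf $q$.
- *Indivisible model.* Some $I$ with $a_I\le q$ has $y_I\ge1/M$. If $q\in I$, it carries load 1 in at least $M^{2a_I-1}$ slots and pays $p_I$ in full, so buy $I$. Otherwise its AVG charge in this block is at least 1, so buy the leaf $q$.

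Lower bounds for tree covering therefore transfer with a loss of a factor 2. For completeness we prove the two that we need, which are due to Naor et al. (2019) and Meyerson (2005).

**Indivisible demand.** Use arity 4, and request the leftmost uncovered leaf until all leaves are covered. Call a node *active* if it contains a request. *Mark* the path from each request up to the node bought for it. The marked nodes have total price at most $2\,\mathrm{ALG}$.

An active unmarked node ends up covered by purchases strictly below it, so all four of its children are active. Its price is half their total. The total price $V$ of active nodes thus satisfies $V\le2\,\mathrm{ALG}+V/2$. The active nodes of each height form a cover, so some cover costs at most $4\,\mathrm{ALG}/(H+1)$. Taking $H$ maximal with $4^H\le\sqrt\nu$ gives $\Omega(\log\nu)$.

**Divisible demand.** Use arity $H\ge4$. The root is active. Each active node independently activates its first $J$ children, where $\Pr[J\ge j]=2^{1-j}$ for $1\le j\le H$. Request the active leaves from left to right. The expected number of requests is $(2-2^{1-H})^H\ge2^{H-1}$.

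Given the requests so far, each node on the path to the current leaf has at most one further active sibling in expectation. Its ancestor of height $h$ therefore contains at most $1+\sum_{j<h}2^j=2^h$ current and future requests in expectation. This is the price of that ancestor, so $\mathbb E[\mathrm{ALG}]\ge2^{H-1}$.

Let $2^hv_h$ be the expected optimal cover cost within an active subtree of height $h$. Then $v_0=1$, and by Jensen's inequality,
$$v_{h+1}\le\mathbb E\min\{1,Jv_h/2\}\le v_h-\Pr[J\ge4/v_h].$$
If $v_H>8/\log H$, every step would subtract at least $H^{-1/2}$, making $v_H$ negative. So the expected optimum is at most $8\cdot2^H/\log H$, and the ratio is at least $(\log H)/16$. Taking $H$ maximal with $H^H\le\sqrt\nu$ gives $\Omega(\log\log\nu)$. ∎
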